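# Decompositions of Zeeman games: anti-zero-sum parts, anti-potential parts, and strict equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A Zeeman game is a symmetric two player game in which a strict Nash equilibrium coexists with an interior attractor, that is, an asymptotically stable interior rest point of the replicator dynamics. Hwang and Rey-Bellet built such games with three and four strategies by adding an anti-potential game to an anti-zero-sum game. For every number $l\ge3$ of strategies, we determine which games can occur as either of these components when the rest of the game is free. We (a) give a necessary and sufficient condition on the anti-zero-sum part, (b) give the corresponding condition when the strict equilibrium is replaced by any boundary ESS, (c) find all possible spectra of the anti-zero-sum part for Zeeman games with zero row and column sums, with the sharp constant $(l-1-\sqrt{l(l-2)})^2$, and (d) show that a Zeeman game has at most $l-2$ strict equilibria, and that every nonzero anti-potential part is compatible with exactly $l-2$.

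## 1. Introduction

Evolutionary stability and dynamic stability are two standard ways of selecting among the equilibria of a symmetric game. An evolutionarily stable strategy (ESS) is asymptotically stable under the replicator dynamics, and an interior ESS leaves no room for another symmetric Nash equilibrium (Hofbauer and Sigmund, 1998). Zeeman (1980) found a three-strategy game in which an interior attractor coexists with a strict equilibrium. Such an attractor cannot be an ESS.

Hwang and Rey-Bellet (2011) call these games *Zeeman games*. They split a symmetric game into an anti-zero-sum part $S$, an anti-potential part $N$, and a part that is both potential and zero-sum. To obtain Zeeman games with three and four strategies, they choose the eigenvalues and eigenvectors of $S$ and then add a cyclic game $N$. We ask how far this recipe goes: *which $S$, which eigenvalues, and which $N$ belong to some Zeeman game?*

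The three-strategy phase portraits were classified by Zeeman (1980) and Bomze (1983). In higher dimensions, the closest results we know are examples and exclusion principles. Hong and Pego (2021) show that a stable Lotka–Volterra community can contain a stable subcommunity, and rule this out under a D-stability assumption. Geneson (2025) constructs nested stable states in threshold-linear networks. If the strict equilibrium is dropped, our problem reduces to stabilization by rotation: a matrix can be stabilized by adding an antisymmetric matrix exactly when its trace is negative (Crauel, Damm and Ilchmann, 2007). A strict equilibrium restricts the rotations that may be added, and this creates further obstructions. We identify all of them.

For a payoff matrix $A=(a_{ij})$, put
$$d_{ij}=a_{ii}+a_{jj}-a_{ij}-a_{ji}.$$
These numbers determine $S$. They all vanish exactly when the game is zero-sum in the sense of Hwang and Rey-Bellet. We call $\{i,j\}$ a *coordination pair* if $d_{ij}>0$ and a *Hawk-Dove pair* if $d_{ij}<0$. Our results, for $l\ge 3$ strategies, are the following.

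**Anti-zero-sum parts:** $S$ belongs to a Zeeman game in which strategy $k$ is strict if and only if some proper subgame is not a stable game and some mixture $q$ of the other strategies satisfies
$$\sum_{i<j}d_{ij}q_iq_j<\min\Big\{0,\sum_j d_{kj}q_j\Big\}.$$
In particular, $S$ belongs to a Zeeman game whenever it has both a coordination pair and a Hawk-Dove pair.

**Mixed equilibria:** $S$ belongs to a game with an interior attractor and a boundary ESS if and only if it has a Hawk-Dove pair and a proper subgame that is not stable. For every other $S$, an interior attractor is automatically the only symmetric Nash equilibrium.

**Eigenvalues:** Among Zeeman games with zero row and column sums, the spectra $\lambda_1\ge\dots\ge\lambda_{l-1}$ of $S$ on the tangent space are exactly those with
$$\sum_i\lambda_i<0,\qquad \lambda_1>\big(l-1-\sqrt{l(l-2)}\big)^2\max\{0,-\lambda_2\}.$$

**Anti-potential parts:** A Zeeman game has $N\ne0$ and at most $l-2$ strict equilibria. Conversely, any $N\neq0$, even a single extended Rock-Paper-Scissors game, occurs with any prescribed $l-2$ strategies strict.

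Section 2 derives necessary conditions and collects the tools for the constructions. Section 3 contains the four characterizations. Two longer constructions are deferred to the Appendix.

## 2. Decompositions and Interior Attractors

### 2.1 Games as bilinear forms

We begin with an example:
$$A=\begin{pmatrix}1&0&-4&3\\-1&1&6&-6\\0&-2&-5&7\\0&0&0&0\end{pmatrix}.$$
Strategies 1 and 2 are strict equilibria. The row sums vanish, so the uniform mixture is a rest point of the replicator dynamics
$$\dot x_i=x_i\big((Ax)_i-x^TAx\big).$$
In the coordinates $\log(x_i/x_4)$, the Jacobian there is one quarter of the upper left $3\times3$ block. That block has characteristic polynomial $(\lambda+1)^3$. So $A$ is a Zeeman game with two strict equilibria. The two remaining strategies form a Hawk-Dove pair, and we will see that this is forced.

In general, let $A$ be an $l\times l$ matrix with $l\ge3$. Let $\Delta$ be the simplex, $T=\{z:\sum_i z_i=0\}$ its tangent space, and $P$ the orthogonal projection onto $T$. For a set $I$ of strategies, $T_I$ consists of the vectors in $T$ supported in $I$. Nash equilibria are always symmetric.

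The decomposition of Hwang and Rey-Bellet (2011) is $A=S+N+C$. The *anti-zero-sum part* $S$ and the *anti-potential part* $N$ are the symmetric and antisymmetric parts of $PAP$, and $PCP=0$. We identify $S$ and $N$ with the symmetric and antisymmetric parts of the bilinear form
$$\beta(z,z')=z^TAz',\qquad z,z'\in T.$$
We have
$$S(z,z)=-\sum_{i<j}d_{ij}z_iz_j,\tag{1}$$
and every choice of the numbers $d_{ij}$, $i<j$, comes from exactly one $S$.

Call $z\in T$ *expanding* if $S(z,z)>0$. The subgame on $I$ is a *stable game* (Hofbauer and Sandholm, 2009) if $T_I$ contains no expanding vector. For a subspace $V$, we write $\det(-\beta|V)$ for the determinant of the restriction of $-\beta$ to $V$. Its sign does not depend on the basis.

If $p$ is an interior rest point, then
$$z^TAx=\beta(z,x-p)\qquad(z\in T,\ x\in\Delta).\tag{2}$$
Conversely, given $S$, $N$ and any $p\in\Delta$, the game $A=(S+N)(\mathrm{Id}-p\mathbf 1^T)$ has parts $S$ and $N$ and satisfies (2). We may therefore construct a game by choosing $\beta$ and $p$ independently. Strategy $k$ is a strict equilibrium if and only if
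$$\beta(e_k-e_i,\,e_k-p)>0\quad\text{for all }i\ne k.\tag{3}$$
This is an open condition on $(\beta,p)$.

The Jacobian at an interior rest point $p$ is the operator $J=Q_pA$ on $T$, where $Q_p=\operatorname{diag}(p)-pp^T$. It represents $\beta$ in the Shahshahani inner product $\langle z,z'\rangle_p=\sum_i z_iz_i'/p_i$:
$$\langle z,Jz'\rangle_p=\beta(z,z').$$
Hence $\det(-J)$ has the sign of $\det(-\beta)$. Also $\operatorname{tr}J=\tau(p)$, where
$$\tau(x)=\sum_{i<j}d_{ij}x_ix_j=\sum_ia_{ii}x_i-x^TAx.$$

A matrix is *Hurwitz* if all its eigenvalues have negative real parts, and $p$ is a *sink* if $J$ is Hurwitz. If $p$ has support $I$, we call it a *sink of its face* when it is a sink of the subgame on $I$. Our necessary conditions assume only asymptotic stability, while our constructions give sinks. The theorems therefore hold for both notions.

### 2.2 Necessary conditions

**Lemma 2.1 (Prescribing one column).** *Let $S$ be a symmetric form on a finite-dimensional space $V$, let $S(u,u)>0$, and let $w$ be a linear functional with $w(u)=S(u,u)$.*

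*(1) There is a form $\beta$ with symmetric part $S$ such that $\beta(\cdot,u)=w$ and $\beta=S$ on $\ker w$.*

*(2) For every form with $\beta(\cdot,u)=w$, the determinants $\det(-\beta)$ and $\det(-\beta|\ker w)$ have opposite signs.*

**Proof.** We have $V=\mathbb Ru\oplus\ker w$. For (1), complete the definition by $\beta(u,h)=2S(u,h)$ for $h\in\ker w$. For (2), the matrix of $-\beta$ is block triangular in this splitting, and its first block is $-w(u)<0$. ∎

We also use the classical volume formula for the replicator dynamics (see Hofbauer and Sigmund, 1998). Subtract a constant from each column so that $a_{ii}=0$. This changes neither $\beta$ nor the dynamics. In the coordinates $\xi_i=\log(x_i/x_l)$, the vector field is $\dot\xi_i=(Ax)_i-(Ax)_l$, and its divergence is $\operatorname{tr}(AQ_x)=-x^TAx$. So for any $b\in\mathbb R^l$ with $\sum_i b_i=1$, the divergence with respect to the volume $\prod_i x_i^{-b_i}\,d\xi$ equals
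$$-b^TAx.\tag{4}$$
If (4) is nonnegative throughout the interior, then the interior contains no compact asymptotically stable set. Indeed, the flow would eventually map a compact neighborhood of such a set into its own interior, and this decreases volume.

**Proposition 2.2 (Interior attractors).** *Let $p$ be an interior attractor.*

*(1) We have $\det(-\beta)>0$ and $\tau(p)<0$, and $p$ is the only interior rest point.*

*(2) Let $x\ne p$ be a Nash equilibrium, and put $u=x-p$ and $w=\beta(\cdot,u)$. Then $u$ is expanding, $\ker w$ contains an expanding vector, and some proper subgame is not stable.*

**Proof.** (1) By (2), the interior rest points are the interior points $p+z$ with $\beta(\cdot,z)=0$. Since $p$ is isolated, $\beta$ is nonsingular and $p$ is unique. The eigenvalues of $J$ are then nonzero with nonpositive real parts. So $\det(-\beta)>0$ and $\tau(p)\le0$.

Suppose $\tau(p)=0$, and normalize $a_{ii}=0$. Then $Ap=0$, so $b^TA=0$ for some $b\ne0$. Nonsingularity of $\beta$ gives $b\notin T$, so we can scale $b$ to have sum one. Now (4) vanishes identically, a contradiction.

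(2) Put $w_j=x^TAx-(Ax)_j\ge0$. By (2), $w(z)=-\sum_jw_jz_j$, and $w\neq0$ because $\beta$ is nonsingular. If $w_j>0$, then $x_j=0$ and hence $u_j<0$. Thus $S(u,u)=w(u)>0$.

Lemma 2.1 gives $\det(-\beta|\ker w)<0$. A matrix with positive semidefinite symmetric part has nonnegative determinant, so $\ker w$ contains an expanding vector $z$. Choose its sign so that $S(u,z)\ge0$. Then every point of the segment from $u$ to $z$ is expanding.

If all proper subgames were stable, no coordinate could vanish on this segment. We would then have $z_j<0$ whenever $w_j>0$, which contradicts $w(z)=0$. ∎

### 2.3 Two ways of producing sinks

The first tool is a version of stabilization by rotation (Crauel, Damm and Ilchmann, 2007) that keeps a given subspace invariant. The *compression* of a symmetric operator to a subspace is the operator representing its quadratic form on that subspace.

**Lemma 2.3 (Rotation).** *Let $D$ be a symmetric operator on a Euclidean space. Let $J_U$ be an operator on a subspace $U$ whose symmetric part is the compression of $D$. Suppose that $U^\perp=0$ or that the compression of $D$ to $U^\perp$ has negative trace. Then $J_U$ extends to an operator with symmetric part $D$ whose remaining eigenvalues are negative.*

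**Proof.** There is an orthonormal basis of $U^\perp$ in which the diagonal entries of $D$ are all equal, and hence negative. To find it, pick a unit vector on which the quadratic form equals the mean eigenvalue, and repeat in its orthogonal complement. Take the block upper triangular operator whose diagonal blocks are $J_U$ and these entries, and whose entries above the diagonal blocks are twice those of $D$. ∎

The second tool is the scaling argument of Fisher and Fuller (1958).

**Lemma 2.4 (Adding a rare strategy).** *Fix $\beta$. Let $q$ have support $I$ and be a sink of its face. Let $k\notin I$ and suppose $\det(-\beta|T_{I\cup\{k\}})>0$. Then, for small $\varepsilon>0$, the point $p=(1-\varepsilon)q+\varepsilon e_k$ is a sink of its face in the game determined by $(\beta,p)$.*

**Proof.** At $\varepsilon=0$, the operator $Q_p(S+N)$ maps $T_{I\cup\{k\}}$ into $T_I$. Its eigenvalues are a simple zero and those of the Jacobian on $T_I$. For small $\varepsilon>0$ the latter stay in the left half-plane. The remaining eigenvalue is real, and it is negative by the determinant condition. ∎

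## 3. Characterizations of Zeeman Games

### 3.1 Anti-zero-sum parts

**Theorem 3.1 (Anti-zero-sum parts).** *Let $S$ be an anti-zero-sum game and $k$ a strategy. There is a Zeeman game with anti-zero-sum part $S$ in which $k$ is strict if and only if both of the following hold:*

*(Z1) Some $q\in\Delta$ with $q_k=0$ satisfies $\tau(q)<\min\{0,\sum_jd_{kj}q_j\}$.*

*(Z2) Some proper subgame of $S$ is not stable.*

**Proof.** For $q\in\Delta$ with $q_k=0$, put $u=e_k-q$ and $\gamma=S(u,u)$. By (1), $\gamma=\sum_jd_{kj}q_j-\tau(q)$. So (Z1) says that $\tau(q)<0<\gamma$.

*Necessity.* Write the attractor as $p=(1-t)q+te_k$ with $q_k=0$. Proposition 2.2 gives (Z2), $\gamma>0$ and $\tau(p)<0$. Since
$$\tau(p)=(1-t)\big(\tau(q)+t\gamma\big),$$
we obtain $\tau(q)<0$.

*Sufficiency.* Let $F$ be the set of strategies other than $k$. Since (Z1) is an open condition, we may assume that $q$ has support $F$. By Lemma 2.4 and (3), it suffices to find $\beta$ with symmetric part $S$ such that
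$$q\text{ is a sink of its face},\qquad\det(-\beta)>0,\qquad\beta(e_k-e_i,u)>0\ \ (i\in F).\tag{5}$$

*Case 1: $S$ is negative definite on $T_F$.* The first requirement then holds for every such $\beta$. Since $\gamma>0$, the form $S$ has one positive and $l-2$ negative eigenvalues on $T$.

By (Z2) there is an expanding $z$ with $z_j=0$ for some $j$, and necessarily $j\ne k$. For $\theta>0$ define
$$w(y)=\frac{\gamma}{\theta+q_j}(\theta y_k-y_j).$$
Then $w(u)=\gamma$ and $w(e_k-e_i)>0$ for all $i\in F$. The vector $z-\frac{\theta z_k}{\theta+q_j}u$ lies in $\ker w$, and it is expanding for small $\theta$. Its $S$-orthogonal complement is negative definite, so $\det(-S|\ker w)<0$. The form given by Lemma 2.1 satisfies (5).

*Case 2: $S$ is not negative definite on $T_F$.* Use orthonormal coordinates on $T_F$ for $\langle\cdot,\cdot\rangle_q$. Let the matrix $D$ represent $S$ on $T_F$, and let the vector $s$ represent $S(\cdot,u)$.

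Since $\operatorname{tr}D=\tau(q)<0$ and $D$ is not negative definite, some unit vector $v$ has $v^TDv=0$. Lemma 2.3, with $U=\mathbb Rv$, gives a matrix $J_0$ with symmetric part $D$ such that $J_0v=0$ and all other eigenvalues are negative. On $T=\mathbb Ru\oplus T_F$ define
$$\beta=\begin{pmatrix}\gamma&(2s-tv)^T\\ tv&J_0\end{pmatrix}.$$
Its symmetric part is $S$. Let $\mu>0$ be the product of the nonzero eigenvalues of $-J_0$. Then $\operatorname{adj}(-J_0)v=\mu v$, and therefore
$$\det(-\beta)=\mu\,t\,(t-2s^Tv).$$
Choose $t\ne0$ small with $t\,s^Tv\le0$. The determinant is positive, and $\beta(e_k-e_i,u)=\gamma+t\langle q-e_i,v\rangle_q>0$.

These two inequalities survive small changes of $J_0$. It remains to approximate $J_0$ by Hurwitz matrices with symmetric part $D$. Take $h$ with $h^TDh<0$ and $h^TDv\le0$, and let $v'$ be the normalization of $v+\eta h$ for small $\eta>0$. Then $\delta=v'^TDv'<0$. Put
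$$r=J_0v'-\delta v',\qquad J'=J_0-rv'^T+v'r^T.$$
Since $r\perp v'$, we have $J'v'=\delta v'$. As $\eta\to0$, we have $\delta\to0$ and $J'\to J_0$. So the other eigenvalues of $J'$ tend to the negative eigenvalues of $J_0$, and $J'$ is Hurwitz for small $\eta$. ∎

Zero-sum games are recognized from their two-strategy subgames, and potential games from their three-strategy subgames. Pairs often settle our question as well, but no fixed size of subgame settles it in general.

**Corollary 3.2 (Criteria in terms of subgames).** *Call $S$ admissible if it is the anti-zero-sum part of some Zeeman game.*

*(1) If $S$ has a coordination pair and a Hawk-Dove pair, then it is admissible. If it has no Hawk-Dove pair, then it is not.*

*(2) For $l=3$, $S$ is admissible if and only if it has pairs of both kinds.*

*(3) For every $l\ge4$ there is an admissible $S$ such that no game with anti-zero-sum part $S$ has a proper subgame that is a Zeeman game.*

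*(4) Given rational $S$ and a strategy $k$, it is NP-hard to decide whether the game in Theorem 3.1 exists.*

**Proof.** (1) Condition (Z1) requires a Hawk-Dove pair, and a coordination pair gives (Z2). Suppose both kinds occur.

If two pairs of opposite kinds meet, relabel so that $d_{12}>0>d_{23}$. Then (Z1) holds with $k=1$ and $q=(1-\varepsilon)e_2+\varepsilon e_3$ for small $\varepsilon>0$. Otherwise, relabel so that $d_{12}>0>d_{34}$. The four pairs meeting both of these have $d_{ij}=0$, and (Z1) holds with $k=1$ and $q$ uniform on $\{2,3,4\}$.

(2) For $l=3$, condition (Z2) says that a coordination pair exists.

(3) Put $d_{ij}=-1$ for distinct $i,j\ge2$ and $d_{1j}=-\theta$ for $j\ge2$, where $\theta=\frac12\big(1-\frac1{l-3}\big)$. By (1),
$$S(z,z)=\big(\tfrac12-\theta\big)z_1^2-\tfrac12\sum_{j\ge2}z_j^2.$$
Subgames without strategy 1 are stable. The subgame with strategy 1 and $r$ others is stable if and only if $\frac12(1-\frac1r)\le\theta$, that is, $r\le l-3$. So (Z2) holds for $S$ and fails for every proper subgame. By Proposition 2.2, no proper subgame can be a Zeeman game. Finally, (Z1) holds with $k=1$ and $q$ uniform on the other strategies.

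(4) Take a graph with clique number $\omega$ and an integer $r\ge2$. The strategies are its vertices and three more, $a$, $b$ and $k$. Put $d_{ij}=-1$ on edges, $d_{ab}=1$, and $d_{kj}=-\frac12(1-\frac1r)$ for all $j\ne k$. All other $d_{ij}$ are zero.

Then (Z2) holds. The theorem of Motzkin and Straus (1965) says that the maximum over the simplex of the sum of $q_iq_j$ along edges is $\frac12(1-\frac1\omega)$. This is also the maximum of $-\tau(q)$ subject to $q_k=0$. So (Z1) holds exactly when $\omega>r$. ∎

### 3.2 Mixed equilibria

If the second equilibrium may be mixed, (Z1) is replaced by a condition on a single pair.

**Theorem 3.3 (Boundary ESS).** *For an anti-zero-sum game $S$, the following are equivalent:*

*(1) Some game with anti-zero-sum part $S$ has an interior attractor and an ESS on the boundary of $\Delta$.*

*(2) Some game with anti-zero-sum part $S$ has an interior attractor and a second Nash equilibrium.*

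*(3) $S$ has a Hawk-Dove pair and a proper subgame that is not stable.*

Clearly (1) implies (2), and (2) implies (3) by Proposition 2.2. We prove that (3) implies (1) in Appendix A.1.

In a stable game the set of Nash equilibria is convex (Hofbauer and Sandholm, 2009), so an interior attractor is the only equilibrium. Among the anti-zero-sum parts that have a Hawk-Dove pair, Theorem 3.3 shows that this uniqueness is guaranteed exactly when all *proper* subgames are stable.

### 3.3 Eigenvalues of the anti-zero-sum part

The Zeeman games of Hwang and Rey-Bellet have zero row and column sums, so that $A=S+N$. By Proposition 2.2, the attractor of such a game is the uniform mixture, and $J=A/l$ on $T$. Rare strategies are no longer available, and a quantitative obstruction appears. Put
$$\kappa_l=\big(l-1-\sqrt{l(l-2)}\big)^2.$$

**Theorem 3.4 (Eigenvalues).** *Real numbers $\lambda_1\ge\dots\ge\lambda_{l-1}$ are the eigenvalues on $T$ of the anti-zero-sum part of a Zeeman game with zero row and column sums if and only if*
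$$\sum_i\lambda_i<0\qquad\text{and}\qquad\lambda_1>\kappa_l\max\{0,-\lambda_2\}.$$

**Proof.** Define $\alpha\in(0,\pi/2)$ by $\sin\alpha=1/(l-1)$. Then $\kappa_l=\tan^2(\alpha/2)<1$.

Strategy 1 is strict exactly when $APe_1$ lies in the cone
$$\mathcal C=\{y\in T:y_1>y_j\text{ for all }j\ne1\}.$$
Since $y=\sum_{j\ne1}(y_1-y_j)(-Pe_j)$, this cone consists of the strictly positive combinations of the independent vectors $-Pe_j$, $j\neq1$. Each of these makes the angle $\pi/2-\alpha$ with $Pe_1$. By the strict triangle inequality, every vector in $\mathcal C$ makes a smaller angle with $Pe_1$. Every smaller angle occurs in $\mathcal C$, on the segment from $Pe_1$ to $-Pe_2$.

Conjugating by isometries of $T$, we see that the required game exists if and only if there are a Hurwitz operator $A$ on $T$, whose symmetric part $S$ has the given eigenvalues, and a vector $u\ne0$ with
$$\angle(u,Au)<\pi/2-\alpha.\tag{6}$$
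Let $v_1,\dots,v_{l-1}$ be corresponding orthonormal eigenvectors of $S$.

*Necessity.* In a Zeeman game with strategy 1 strict, (6) holds with $u=Pe_1$. Proposition 2.2 gives $\sum_i\lambda_i<0$. It also shows that $u$ is expanding, so $\lambda_1>0$, and that there is an expanding $z\perp Au$. By (6), the angle between the lines through $u$ and $z$ exceeds $\alpha$.

Suppose $\lambda_2<0$, and define $\varphi\in(0,\pi/2)$ by $\tan^2\varphi=\lambda_1/|\lambda_2|$. The line through any expanding vector makes an angle less than $\varphi$ with the line through $v_1$. Hence $2\varphi>\alpha$, which says that $\lambda_1>\kappa_l|\lambda_2|$.

*Sufficiency.* We first find a plane $U$ on which the compression of $S$ has eigenvalues $\mu_1>0>\mu_2$ with
$$\kappa_l|\mu_2|<\mu_1<|\mu_2|,\tag{7}$$
and such that $U^\perp$ is zero or carries negative trace.

If $\lambda_1+\lambda_2<0$, take $U=\operatorname{span}(v_1,v_2)$. Otherwise $l\ge4$. Consider first the planes
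$$\operatorname{span}(v_1,\ v_2\cos t+v_{l-1}\sin t)$$
and then the planes
$$\operatorname{span}(v_1\cos t+v_{l-2}\sin t,\ v_{l-1}),$$
for $0\le t\le\pi/2$. Along this path, the trace of the compression moves continuously from $\lambda_1+\lambda_2\ge0$ to $\lambda_{l-2}+\lambda_{l-1}<0$. One eigenvalue is always $\lambda_1>0$ or $\lambda_{l-1}<0$. Choose a plane with trace $-\varepsilon$. For small $\varepsilon>0$ it satisfies (7), and $U^\perp$ has trace $\sum_i\lambda_i+\varepsilon<0$.

By (7), the expanding vectors in $U$ form a double sector whose opening lies in $(\alpha,\pi/2)$. Choose expanding vectors $u,z\in U$ at an angle $\psi\in(\alpha,\pi/2)$. Choose $w\in U$ with $w\perp z$ and $w^Tu=S(u,u)$. Then $\angle(u,w)=\pi/2-\psi<\pi/2-\alpha$.

By Lemma 2.1, there is an operator on $U$ with the required symmetric part that maps $u$ to $w$. Its determinant is positive because $S(z,z)>0$, and its trace is $\mu_1+\mu_2<0$. So it is Hurwitz. Lemma 2.3 extends it to a Hurwitz operator on $T$ satisfying (6). ∎

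For three strategies, the exact range is
$$7-4\sqrt3<\lambda_1/|\lambda_2|<1,\qquad \lambda_2<0,$$
with lower end about $0.072$. The sufficient condition of Hwang and Rey-Bellet, which fixes the eigenvectors, requires the ratio to exceed $1/(2\sqrt3-1)\approx0.406$. For large $l$ we have $\kappa_l\sim1/(4l^2)$.

### 3.4 Anti-potential parts and the number of strict equilibria

For the anti-potential part we can treat all strict equilibria at once. The construction rests on the following lemma, proved in Appendix A.2.

**Lemma 3.5.** *Let $W\neq0$ be an antisymmetric matrix indexed by $K\cup\{g\}$, where $g\notin K$. There are a matrix $B$ with antisymmetric part $W$ and a positive diagonal matrix $\Pi$ such that $\Pi B$ is Hurwitz and*
$$B_{jj}>\max\{0,B_{ij}\}\qquad\text{for all }j\in K,\ i\ne j.\tag{8}$$

**Theorem 3.6 (Anti-potential parts).**

*(1) A Zeeman game has $N\ne0$, and it has a Hawk-Dove pair neither of whose members is a strict equilibrium. In particular, it has at most $l-2$ strict equilibria.*

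*(2) Let $N\ne0$ be any anti-potential game and $K$ any set of $l-2$ strategies. There is a Zeeman game with anti-potential part $N$ whose set of strict equilibria is $K$.*

**Proof.** (1) If $N=0$, the Jacobian is self-adjoint for $\langle\cdot,\cdot\rangle_p$. Its eigenvalues are then real, nonpositive and nonzero, so $S$ is negative definite. This contradicts Proposition 2.2(2).

Now normalize $a_{ii}=0$, let $F$ be the set of strategies that are not strict, and suppose $F$ contains no Hawk-Dove pair. If $F$ is empty, put $b=e_1$. Otherwise $a_{ij}+a_{ji}\le0$ for $i,j\in F$. The minimax theorem gives $b\in\Delta$, supported in $F$, with $b^T(A-A^T)e_j\le0$ for all $j\in F$. Hence $b^TAe_j\le0$ for $j\in F$.

The columns of strict equilibria are nonpositive, so in both cases $b^TAx\le0$ on $\Delta$. By (4) there is no interior attractor, a contradiction.

(2) Let $f,g$ be the strategies outside $K$. Use the basis $u_j=e_j-e_f$, $j\ne f$, of $T$, and let $W$ be the matrix of the form $N$ in this basis. Take $B$ and $\Pi=\operatorname{diag}(\pi)$ from Lemma 3.5. Let $\beta$ have matrix $B$, and put
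$$p=e_f+\eta\sum_{j\ne f}\pi_ju_j.$$
For small $\eta>0$ this point is interior. The Jacobian in our basis is $(\eta\Pi-\eta^2\pi\pi^T)B$, which is Hurwitz for small $\eta>0$.

At $\eta=0$, condition (3) for $j\in K$ is exactly (8), so it also holds for small $\eta$. By part (1), no other strategy is strict. ∎

The volume argument in part (1) also shows that a game with $l-1$ strict equilibria has no compact asymptotically stable set in the interior. In particular, it has no asymptotically stable interior cycle.

## 4. Conclusion

For every $l\ge3$ we have characterized (1) the anti-zero-sum parts of Zeeman games, (2) the anti-zero-sum parts that allow an interior attractor together with a boundary ESS, (3) the spectra of the anti-zero-sum parts of Zeeman games with zero row and column sums, and (4) the anti-potential parts of Zeeman games. The two components behave very differently. Any nonzero anti-potential part allows the largest possible number of strict equilibria, whereas it is NP-hard to decide whether a given anti-zero-sum part allows even one prescribed strict equilibrium.

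Each theorem fixes one component and leaves the other free. We have not characterized the possible pairs $(S,N)$, nor the anti-zero-sum parts that allow two or more prescribed strict equilibria.

## Appendix

### A.1 Proof of Theorem 3.3

Assume (3). Choose an expanding vector $u$ whose support $I$ is as small as possible. Then $I$ omits some strategy, and $S$ is negative semidefinite on $T_G$ for every $G\subsetneq I$. Scale $u$ so that $u=x-q$, where $x,q\in\Delta$ have disjoint supports $I_+$ and $I_-$. Put
$$H=T_{I_+}\oplus T_{I_-},$$
so that $T_I=\mathbb Ru\oplus H$.

We claim that $S$ is negative definite on $H$. Otherwise take $0\neq h\in H$ with $S(h,h)\ge0$ and $S(u,h)\ge0$. Then $u+th$ is expanding for all $t\ge0$. The vector $h$ has entries of both signs on $I_+$ or on $I_-$, so some coordinate of $u+th$ in $I$ reaches zero. This contradicts the minimality of $I$.

If $|I|=2$, then $I$ is a coordination pair and Corollary 3.2(1) applies. If exactly one of $I_\pm$ is a singleton, we may assume $u=e_k-q$. Then $\tau(q)<0$ by the claim, so Theorem 3.1 applies. In both cases we obtain a strict equilibrium, which is an ESS. From now on, let $|I_+|,|I_-|\ge2$.

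We will construct $\beta$ with symmetric part $S$ and the following two properties.

**(i)** $\beta(h,u)=0$ for $h\in T_{I_+}$, and $\beta(x-e_j,u)>0$ for $j\notin I_+$.

**(ii)** There is a chain of sets from $I_-$ to the set of all strategies, growing by one element at a time, with $\det(-\beta|T_G)>0$ for each member $G$.

*Step 1: the form on $T_I$.* Fix $0\ne h_0\in T_{I_-}$. Since $|I_-|\ge2$, we can choose numbers $w_j>0$ such that $w(z)=-\sum_{j\in I_-}w_jz_j$ satisfies
$$w(u)=S(u,u),\qquad w(h_0)\ne S(h_0,u).$$
Put $\beta=S$ on $H$, $\beta(\cdot,u)=w$, and $\beta(u,h)=2S(u,h)-w(h)$ for $h\in H$. Then (i) holds within $I$. The antisymmetric part $N$ satisfies $N(h_0,y)=0$ exactly when $y\in H$.

Let $I_-\subseteq G\subsetneq I$. Suppose $y\in T_G$ and $\beta(\cdot,y)=0$ on $T_G$. Then $S(y,y)=0$, and semidefiniteness gives $S(\cdot,y)=0$ on $T_G$. Hence $N(h_0,y)=0$, so $y\in H$, and the claim gives $y=0$. Thus $-\beta$ is nonsingular on $T_G$ with positive semidefinite symmetric part. We conclude that
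$$\det(-\beta|T_G)>0\qquad(I_-\subseteq G\subsetneq I).\tag{9}$$

*Step 2: adjoining one strategy.* Suppose $\beta$ is defined on $T_G$, where $G\supseteq I$, and let $g\notin G$. Put $v=e_g-q$. Given a functional $\rho$ on $T_G$ with $\rho(u)>0$, extend $\beta$ by $\beta(v,v)=S(v,v)$ and
$$\beta(v,y)=S(v,y)-L\rho(y),\qquad\beta(y,v)=S(v,y)+L\rho(y)\qquad(y\in T_G).$$
As $L\to\infty$, we have $\beta(x-e_g,u)=L\rho(u)+O(1)$. So (i) holds for $g$ when $L$ is large.

Let $V\subseteq T_G$ be a subspace on which $\rho\neq0$. Take a basis of $V\cap\ker\rho$, followed by a vector of $V$ with $\rho=1$, and then by $v$. Only two matrix entries depend on $L$, and
$$\det(-\beta|V\oplus\mathbb Rv)=L^2\det(-\beta|V\cap\ker\rho)+O(L).\tag{10}$$

*Step 3: the chain.* Fix distinct $i,i'\in I_+$. Adjoin a first strategy $g\notin I$ using $\rho(y)=y_i$. Apply (10) to $V=T_{I\setminus\{i'\}}$ and to $V=T_I$. The kernels of $\rho$ in these spaces are $T_{I\setminus\{i,i'\}}$ and $T_{I\setminus\{i\}}$. By (9), for large $L$ all determinants are positive along the chain
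$$I_-\subset\dots\subset I\setminus\{i'\}\subset(I\setminus\{i'\})\cup\{g\}\subset I\cup\{g\}.$$

Adjoin the remaining strategies one at a time. Suppose the chain currently ends with $G\setminus\{m\}\subset G$, and use $\rho(y)=y_m+\theta y_i$. Since $m\notin I_-$, we have $\rho(u)>0$ for $\theta>0$. For small $\theta$, the kernel of $\rho$ is close to $T_{G\setminus\{m\}}$, so $\det(-\beta|\ker\rho)>0$. Then (10), with $V=T_G$, extends the chain. This proves (i) and (ii).

*Step 4: the two equilibria.* The point $q$ is a sink of its face, because $S$ is negative definite on $T_{I_-}$. Applying Lemma 2.4 along the chain gives interior points $p$, arbitrarily close to $q$, such that $p$ is a sink of the game determined by $(\beta,p)$.

Since $\beta$ is nonsingular on $T_{I_+}$, the equations
$$\beta(h,x'-p)=0\qquad(h\in T_{I_+})$$
have a unique solution $x'\in x+T_{I_+}$. By (i), $x'\to x$ as $p\to q$. For $p$ close to $q$, it follows from (i) and (2) that $x'$ is a Nash equilibrium with support $I_+$, against which every unused strategy earns strictly less.

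Every alternative best reply $y\ne x'$ is therefore supported in $I_+$, and
$$(x'-y)^TAy=-S(y-x',y-x')>0.$$
So $x'$ is a boundary ESS. ∎

### A.2 Proof of Lemma 3.5

We choose a small principal block with a simple zero eigenvalue, and use that mode to stabilize the remaining indices by pole placement (see Wonham, 1967).

*Step 1: the block.* We find a partition $K\cup\{g\}=G\cup R$ with $g\in G$, and a matrix
$$B=\begin{pmatrix}B_0&Y\\X&E\end{pmatrix}$$
with antisymmetric part $W$ that satisfies (8) and has the following properties.

- The block $B_0$, indexed by $G$, has a simple zero eigenvalue, and its other eigenvalues have negative real parts.
- Its right and left null vectors $x$ and $y$ satisfy $y^Tx=1$ and $x_gy_g\ne0$.
- We have $y^TY=0$, and $Xx\ne0$ unless $R$ is empty.

The columns in $R$ can always be made to satisfy (8) by taking the diagonal of $E$ large.

If row $g$ of $W$ is nonzero, take $G=\{g\}$, $B_0=0$, $x=y=1$, $Y=0$ and $X=(2W_{jg})_{j\in K}$.

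Otherwise, relabel $K$ so that $W_{12}>0$. Take $G=\{1,2,g\}$ and
$$B_0=\frac{2W_{12}}{101}\begin{pmatrix}2&1&1\\-100&2&-6\\1&-6&-5\end{pmatrix}.$$
This block has the required antisymmetric part, and its first two columns satisfy (8). The integer matrix has characteristic polynomial $\lambda(\lambda^2+\lambda+47)$, with null vectors
$$x=(1,11,-13)^T,\qquad y=-\tfrac1{47}(46,1,8)^T.$$
The vector $v=(-1,-2,6)^T$ satisfies $y^Tv=0$ and $v^Tx=-101$. Let every column of $Y$ be $\sigma v$, and put $X_{ji}=\sigma v_i+2W_{ji}$ for $j\in R$, $i\in G$. For large $\sigma$, columns 1 and 2 of $B$ satisfy (8), and every entry of $Xx$ is nonzero.

If $R$ is empty, add $\varepsilon t_0$ to $B_{gg}$, where $t_0x_gy_g<0$. The zero eigenvalue becomes $\varepsilon t_0x_gy_g+o(\varepsilon)$, so the lemma holds with $\Pi=\mathrm{Id}$ for small $\varepsilon>0$. Assume now that $r=|R|\ge1$.

*Step 2: a cyclic vector.* The range of $B_0$ is $y^\perp$. So $Y=B_0Z$ for some $Z$, and by subtracting multiples of $x$ from its columns we may assume $y^TZ=0$. Put
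$$b=Xx,\qquad E'=E-XZ.$$
The determinant of the matrix with columns $b,(E'+\Sigma)b,\dots,(E'+\Sigma)^{r-1}b$ is a polynomial in the symmetric matrix $\Sigma$. Its homogeneous part of degree $r(r-1)/2$ is $\det(b,\Sigma b,\dots,\Sigma^{r-1}b)$. This is nonzero when $\Sigma$ has distinct eigenvalues and no eigenvector orthogonal to $b$, so the polynomial does not vanish identically.

After an arbitrarily small symmetric change of $E$, we may therefore assume that $b,E'b,\dots,E'^{\,r-1}b$ are independent.

*Step 3: separating the time scales.* Let $t_0\in\mathbb R$ and $t\in\mathbb R^R$. Form $B(\varepsilon)$ by adding $\varepsilon t_0$ to $B_{gg}$, and $\varepsilon t_j$ to both $B_{gj}$ and $B_{jg}$ for each $j\in R$. The antisymmetric part is unchanged, and (8) persists for small $\varepsilon$. With $\Pi=\operatorname{diag}(\mathrm{Id}_G,\varepsilon\,\mathrm{Id}_R)$, we have
$$\Pi B(\varepsilon)=L_0+\varepsilon L_1+O(\varepsilon^2),$$
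where
$$L_0=\begin{pmatrix}B_0&Y\\0&0\end{pmatrix},\qquad L_1=\begin{pmatrix}t_0e_ge_g^T&e_gt^T\\X&E\end{pmatrix}.$$
The nonzero eigenvalues of $L_0$ have negative real parts, and zero has algebraic multiplicity $r+1$. The matrices
$$V=\begin{pmatrix}x&-Z\\0&\mathrm{Id}\end{pmatrix},\qquad U=\begin{pmatrix}y^T&0\\0&\mathrm{Id}\end{pmatrix}$$
satisfy $L_0V=0$, $UL_0=0$ and $UV=\mathrm{Id}$. Hence zero is semisimple.

By the first-order perturbation formula for a semisimple eigenvalue (Kato, 1976, Chapter II), the $r+1$ eigenvalues of $\Pi B(\varepsilon)$ that tend to zero are $\varepsilon\mu+o(\varepsilon)$, where $\mu$ runs through the eigenvalues of
$$UL_1V=\begin{pmatrix}c_0&c^T\\b&E'\end{pmatrix},\qquad c_0=t_0x_gy_g,\quad c^T=y_g(t^T-t_0e_g^TZ).$$
Since $x_gy_g\ne0$, we can choose $(c_0,c)$ freely.

*Step 4: placing the eigenvalues.* The characteristic polynomial of $UL_1V$ is
$$(\lambda-c_0)\det(\lambda-E')-c^T\operatorname{adj}(\lambda-E')\,b.$$
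If the last term vanishes identically, then expanding $(\lambda-E')^{-1}$ at infinity gives $c^TE'^{\,i}b=0$ for all $i\ge0$. By Step 2, this forces $c=0$. So, as $c$ varies, the last term ranges over all polynomials of degree less than $r$.

We can therefore make the characteristic polynomial equal to $(\lambda+1)^{r+1}$. Then $\Pi B(\varepsilon)$ is Hurwitz for all small $\varepsilon>0$. ∎
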